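\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Labels Pay Only for the Clean Error:\\
Distributionally Robust Learning from Incomplete Data\\
without a Compatibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels does it take to be robust to a Wasserstein adversary when unlabeled data are plentiful? Najafi, Maeda, Koyama and Miyato certify the adversarial risk of a self-learning estimator, provided that the fraction of labels exceeds an unknown, distribution-dependent threshold. We give a learner that needs no such condition. Suppose that $m$ of $n$ samples are labeled, the loss class has pseudo-dimension $d$, and some pseudo-labeler has error $\tau$ on unperturbed data. For every transportation cost and radius, the learner returns a mixture of hypotheses and a valid certificate of its adversarial risk. The certificate exceeds the best adversarial risk in the class by
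\[
O\Big(\sqrt{d/n}+\sqrt{\tau d/m}+d\log(em/d)/m\Big).
\]
Neither an adversarial complexity measure nor a factor for the number of classes appears. In classification, $\tau$ can be taken to be the best clean error in the class, and the rate is then minimax optimal except for the logarithm in its last term. Consequently, for large $n$, the fraction of labels needed to match the fully supervised worst-case rate is of the order of the clean error.
\end{abstract}

\section{Introduction}

Distributionally robust learning looks for a predictor whose risk stays small when an adversary moves the data distribution inside a Wasserstein ball \cite{sinha}. Najafi et al.\ \cite{najafi} brought unlabeled data into this problem. Their estimator minimizes an empirical objective in which each missing label is handled by a soft minimum over all labels. Their main result \cite[Theorem 3]{najafi} bounds its true adversarial risk by the value of this objective, plus an adversarial Rademacher complexity and a deviation term.

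That theorem has three limitations. First, the fraction $\eta$ of labeled samples must exceed a \emph{Minimum Supervision Ratio} (MSR), which is defined through the unknown distribution. Second, the complexity term is a sum over all labels, and it need not vanish even for a class of VC dimension one (Section \ref{sec:related}). Third, the bound need not approach the best achievable risk, because the soft minimum is a biased substitute for the missing label.

We remove all three limitations with a different estimator. Our guarantee holds for every distribution and every supervision ratio, involves only complexities of the unperturbed loss class, and compares the certificate with the optimal adversarial risk with leading constant one. It also separates the roles of the two kinds of data. The labeled sample contributes $\sqrt{\tau d/m}$ and a term of order $d/m$ up to a logarithm, as it would in ordinary classification with error level $\tau$ and no adversary. The remaining cost, $\sqrt{d/n}$, is borne by the whole sample. Table \ref{tab} compares this with the closest results.

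\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Adversary & Unlabeled & Condition & Bound on the adversarial risk\\
\midrule
\cite{najafi} & Wasserstein & yes & $\eta\ge\mathrm{MSR}$ & objective $+$ adversarial complexity\\
\cite{ahm} & pointwise & yes & none & $3\,\OPT+\tilde O(\sqrt{d_{\mathcal U}/m})$, for large $n$\\
\cite{hs} & pointwise & no & none & $\OPT+O(\sqrt{\OPT\cdot d/m}+d/m)$\\
Here & both & yes & none & $\OPT+O(\sqrt{d/n}+\sqrt{\tau^* d/m})+\tilde O(d/m)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Guarantees for classification at constant confidence. $\OPT$ and $\tau^*\le\OPT$ are the best adversarial and clean errors in the class, and $d_{\mathcal U}\le d$ is the dimension used in \cite{ahm}.}
\end{table}

Sections \ref{sec:notation} and \ref{sec:related} fix notation and discuss earlier work. Section \ref{sec:idea} explains the main idea, Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:gen} states the guarantees. Section \ref{sec:conc} concludes. The proofs are in the appendices.

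\subsection{Notations}\label{sec:notation}

Let $\Z=\X\times\Y$ and let $\ell:\Z\times\Theta\to[0,1]$ be a loss, with loss class $\mathcal L=\{\ell(\cdot;\theta):\theta\in\Theta\}$. Other bounded losses are covered by rescaling. A transportation cost is a map $c:\Z^2\to[0,\infty]$ with $c(z,z)=0$. Let $W_c(P,Q)$ be the infimum of $\E c(Z',Z)$ over couplings of $Z'\sim P$ and $Z\sim Q$. For the data distribution $P_0$ and a radius $\epsilon>0$, put
\[
R(\theta)=\sup_{P:\,W_c(P,P_0)\le\epsilon}\E_P\,\ell(Z;\theta),\qquad \OPT=\inf_{\theta\in\Theta}R(\theta).
\]
A \emph{pointwise} adversary with perturbation sets $\mathcal U(x)\ni x$ is the special case in which moving $(x,y)$ to $(x',y)$ is free for $x'\in\mathcal U(x)$ and every other move has infinite cost.

A \emph{mixture} $\mu$ is a finitely supported probability measure on parameters. We write $\ell(z;\mu)$ for the $\mu$-average of $\ell(z;\theta)$ and define $R(\mu)$ with this loss. Thus the adversary knows $\mu$ but not the parameter drawn from it. If the loss is convex in the prediction, the deterministic ensemble that averages predictions under $\mu$ has adversarial risk at most $R(\mu)$.

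We observe $n$ independent samples from $P_0$, of which a fixed set of $m$ keep their labels, and we put $\eta=m/n$. Labels that are revealed independently at random, as in \cite{najafi}, are covered by conditioning on which are revealed. A \emph{pseudo-labeler} is any map $g:\X\to\Y$ chosen independently of these samples. Its clean error is
\[
\tau=P_0\big(g(X)\ne Y\big).
\]
It need not be robust or belong to the class, and $\tau$ is unknown to the learner.

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, $v_\pm=\max\{\pm v,0\}$, and $C$ is an absolute constant that may change from line to line. We make the customary assumptions that suprema and selections are measurable and that function classes are pointwise separable. They hold automatically when $\Z$ is countable.

\subsection{Background and Related Works}\label{sec:related}

Montasser, Hanneke and Srebro \cite{mhs} showed that a class of VC dimension one may admit no robust learner with outputs in the class, even when every label is observed. So a guarantee like ours is impossible for any estimator with values in $\Theta$, including that of \cite{najafi}.

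A version of their example shows that the adversarial complexity of \cite{najafi} cannot be bounded by the VC dimension, contrary to Lemma D.1 there. Let $\X$ consist of the numbers $1,\dots,M$ and all sets $A$ of such numbers. Let $h_A$ equal $1$ at the point $A$ only, and let the moves between $i$ and the sets $A\ni i$ be the only free ones. The class has VC dimension one, but the perturbed $0$-$1$ loss of $h_A$ at $(i,0)$ is $\mathbf 1\{i\in A\}$. For uniform $i$ and $M\gg n^2$, its Rademacher complexity is close to $1/2$.

For supervised binary classification against pointwise adversaries, Montasser \cite{montasser} and Hanneke and Shaeiri \cite{hs} recently obtained sample complexities linear in $d$ by bagging. The bound of \cite{hs} in Table \ref{tab} is optimal for supervised learners. With enough unlabeled data, we replace $\OPT$ under its square root by $\tau^*$, which may be zero while $\OPT$ is a constant. Their bound remains the better one when $\OPT$ is small and unlabeled data are scarce, and it has no logarithm.

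In the semi-supervised setting, Carmon et al.\ \cite{carmon} showed in a Gaussian model that pseudo-labels close the sample gap between clean and robust learning. Attias, Hanneke and Mansour \cite{ahm} gave a distribution-free analysis. They reach $3\,\OPT+\alpha$ with a number of labels governed by a dimension that can be much smaller than $d$. They also show that reaching $\OPT+\alpha$ can take order $\alpha^{-2}$ labels. Our result shows that the coefficient of $\alpha^{-2}$ is only $O(\tau^*d)$.

This does not follow by choosing between pseudo-labeling, whose bias is of order $\tau$, and supervised learning. For example, let $\OPT$ be a constant, $\tau=\sqrt{d/m}$ and $n=\infty$. Both methods then guarantee excess risk of order $(d/m)^{1/2}$, whereas we show that the minimax rate is $(d/m)^{3/4}$.

We use several existing ideas. The estimator \eqref{eq:dr} is the doubly robust, or prediction-powered, estimator \cite{rrz,ppi}, which was applied to self-training in \cite{zhu}. Averaging over all subsamples, comparing retained with omitted points at fixed leave-one-out attacks, and the threshold rounding in Corollary \ref{cor:class} follow \cite{hs}. The passage from leave-one-out bounds to high probability by forward and backward martingales is from \cite{acsz}. Refreshing a control variate on geometrically growing batches is familiar from smooth optimization \cite{svrg,frostig}, and offset complexities appear in \cite{lrs,zh}. The new ingredients are the use of a learned equilibrium attack as the control variate, and the primal--dual inequality of Theorem \ref{thm:step}, which contracts its error without smoothness or strong convexity.

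\section{Proposed Framework}

\subsection{Self-Learning: Attacks as Control Variates}\label{sec:idea}

Given $N$ feature vectors $X_i'$ and, independently, $k$ labeled samples $(X_i,Y_i)$, an unbiased estimate of $\E f(Z)$ is
\begin{equation}\label{eq:dr}
\hat\E f=\frac1N\sum_{i=1}^N f\big(X_i',g(X_i')\big)+\frac1k\sum_{i=1}^k\Big[f(X_i,Y_i)-f\big(X_i,g(X_i)\big)\Big].
\end{equation}
The second average has variance $O(\tau/k)$. It is tempting to apply \eqref{eq:dr} to the adversarial loss and minimize, but two things go wrong. Uniform convergence fails, as the example above shows. Moreover, the subtracted term makes the objective nonconvex in the mixture, and the bagging argument relies on convexity.

We therefore apply \eqref{eq:dr} only to the loss under a \emph{fixed attack}. This loss is linear in the mixture and has essentially the complexity of $\mathcal L$. What the fixed attack misses is a nonnegative convex remainder, which we learn from labeled data alone. A fast rate for the remainder requires an attack that is nearly optimal against the unknown best hypothesis, so we learn the attack along with the predictor.

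To make this precise, we absorb the dual variable of the Wasserstein constraint into the parameter. Let $\W=\Theta\times[0,1]$. For $z\in\Z$ and $\rho\in[0,\infty)$ define $f_{z,\rho}:\W\to[-1,2]$ by
\[
f_{z,\rho}(\theta,\beta)=\ell(z;\theta)+\beta-\min\{1,\beta\rho\}.
\]
From now on mixtures live on $\W$, and $R(\mu)$ refers to the marginal on $\Theta$. We identify $w\in\W$ with its point mass.

\begin{definition}[Attacks and policies]
Give $[-1,2]^{\W}$ the product topology, in which it is compact, and write $u(\mu)=\int u\,d\mu$ for its elements. Let $\K$ be the closed convex hull of all $f_{z,\rho}$. The set $\A(z)\subseteq\K$ of \emph{attacks} at $z$ is the closed convex hull of
$\{f_{z',\,c(z',z)/\epsilon}:c(z',z)<\infty\}$.
A \emph{policy} $a$ assigns to each $z$ an attack $a_z\in\A(z)$. Put
\[
L(\mu;z)=\max_{u\in\A(z)}u(\mu),\qquad \Gamma_a(\mu;z)=L(\mu;z)-a_z(\mu)\in[0,3].
\]
We write $L(\mu)$ and $\Gamma_a(\mu)$ for the expectations under $Z\sim P_0$, and call $\Gamma_a$ the \emph{slack} of $a$.
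\end{definition}

Both $L$ and $\Gamma_a$ are convex in $\mu$. The next lemma is a form of Wasserstein duality \cite{bm,zyg}.

\begin{lemma}\label{lem:dual}
Every mixture satisfies $R(\mu)\le L(\mu)$. For every $\theta$ there is $\beta\in[0,1]$ with $L((\theta,\beta))\le R(\theta)$.
\end{lemma}

\subsection{The Learning Algorithm}\label{sec:alg}

The basic step takes a policy $a$ and a function $r:\W\to[-1,2]$, which is meant to estimate $w\mapsto\E a_Z(w)$. For a finite multiset $S$ of labeled points, define
\[
F_S(\nu)=\sum_{z\in S}\Big[r(\nu)+\Gamma_a(\nu;z)+\frac18\int\Gamma_a(w;z)\,d\nu(w)\Big].
\]
The last term discourages mixtures whose individual components have large slack. Fix, as a function of the multiset $S$, a mixture $\nu_S$ with $F_S(\nu_S)\le\inf F_S+1$. Let $\mu_S$ be the average of $\nu_T$ over the $2^{|S|}$ subsamples $T$ of $S$.

The adversary has an equilibrium response to this objective.

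\begin{lemma}\label{lem:eq}
For each $S$ there are attacks $b_{S,z}\in\A(z)$, $z\in S$, such that for all $w\in\W$,
\[
\inf F_S\le\sum_{z\in S}\Big[r(w)+\frac98\Gamma_a(w;z)-\big(L(w;z)-b_{S,z}(w)\big)\Big].
\]
\end{lemma}

Fix such attacks, again as functions of the multiset. Given labeled samples $Z_1,\dots,Z_{2k}$, let $S_t=\{Z_1,\dots,Z_t\}$, and let $S+z$ denote $S$ with one more copy of $z$. The step returns the mixture and the policy
\begin{equation}\label{eq:update}
\mu'=\frac1k\sum_{t=k+1}^{2k}\mu_{S_{t-1}},\qquad a'_z=\frac1k\sum_{t=k+1}^{2k}b_{S_{t-1}+z,\,z}.
\end{equation}
In words, to attack a new point we insert it into the training set and use its equilibrium attack.

\begin{theorem}[Contraction of the slack]\label{thm:step}
Fix $a$, $r$, $w\in\W$ and $\xi\ge1$, and let $\omega=\sup_{w'\in\W}|r(w')-\E a_Z(w')|$. With probability at least $1-7e^{-\xi}$,
\[
L(\mu')-L(w)+\frac45\Gamma_{a'}(w)\ \le\ \frac15\Gamma_a(w)+2\omega+C\,\frac{\Lambda(2k)+\xi}{k},
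\]
where $\Lambda$ is the offset complexity of Definition \ref{def:comp} below.
\end{theorem}

Thus the slack at the comparator $w$ shrinks by a factor of four, up to the error terms, unless $\mu'$ is already better than $w$. A weighted average of the iterates handles both possibilities at once.

\paragraph{Algorithm 1.}
The inputs are the data, $g$ and $\delta\in(0,1)$. Put $\iota=\log(12/\delta)$ and $J=\lfloor\log_2m\rfloor-3$. For $0\le j\le J$ put $k_j=\lfloor m/2^{j+3}\rfloor$ and $N_j=\lfloor n/2^{j+3}\rfloor$.
\begin{enumerate}
\item Start from the policy $a^{J+1}_z=f_{z,0}$, which moves nothing.
\item For $j=J,J-1,\dots,1$:
\begin{enumerate}
\item Using $N_j$ fresh feature vectors and $k_j$ fresh labeled samples, let $r(w)$ be the estimate \eqref{eq:dr} for the function $z\mapsto a_z^{j+1}(w)$, clipped to $[-1,2]$.
\item Apply \eqref{eq:update} to $(a^{j+1},r)$ with $2k_j$ fresh labeled samples. Call the result $(\mu_j,a^j)$.
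\end{enumerate}
\item Output $\hat\mu=\sum_{j=1}^J4^{-j}\mu_j\big/\sum_{j=1}^J4^{-j}$.
\item Take $N_0$ fresh feature vectors and $k_0$ fresh labeled samples, and let $\hat\tau$ be the error rate of $g$ on the latter. Output the certificate
\[
\hat U=\hat\E\,L(\hat\mu;\cdot)+\sqrt{\frac{\iota}{2N_0}}+2\sqrt{\frac{\hat\tau\iota}{k_0}}+\frac{4\iota}{k_0}.
\]
\end{enumerate}
The algorithm uses $k_0+3\sum_{j\ge1}k_j\le m/2$ labeled samples. Its $\sum_jN_j\le n/4$ feature vectors come from the remaining samples, whose labels, if any, are ignored. It needs no knowledge of $\tau$ or of any complexity measure.

\subsection{Generalization Guarantees}\label{sec:gen}

\subsubsection{Non-Adversarial Complexity Measures}

\begin{definition}\label{def:comp}
For $q\ge1$, the worst-case Rademacher complexity and the offset complexity are
\begin{align*}
\Delta(q)&=\sup_{z_1,\dots,z_q\in\Z}\E\sup_{\theta\in\Theta}\frac1q\sum_{i=1}^q\sigma_i\ell(z_i;\theta),\\
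\Lambda(q)&=\sup_{v_1,\dots,v_q\in\K-\K}\E\sup_{w\in\W}\sum_{i=1}^q\Big(\sigma_i-\frac1{41}\Big)v_i(w)_+ .
\end{align*}
We also put $G(q)=q\Delta(q)+3\sqrt q$ and $G(0)=0$.
\end{definition}

These quantities depend on $\mathcal L$ alone, and not on $c$, $\epsilon$ or $P_0$.

\begin{lemma}\label{lem:comp}
\emph{(i)} $G$ is nondecreasing and subadditive, and $\E\sup_w\sum_{i\le q}\sigma_iu_i(w)\le G(q)$ for all $u_1,\dots,u_q\in\K$.
\emph{(ii)} $\Lambda$ is nondecreasing and $0\le\Lambda\le2G$.
\emph{(iii)} If $\mathcal L$ has pseudo-dimension at most $d$, with $1\le d\le m$, then $G(q)\le C\sqrt{dq}$ and $\Lambda(m)\le Cd\log(em/d)$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Generalization]\label{thm:main}
Let $16\le m\le n$. For every loss $\ell$ with values in $[0,1]$, every cost $c$, radius $\epsilon>0$, distribution $P_0$ and pseudo-labeler $g$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies
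\[
R(\hat\mu)\ \le\ \hat U\ \le\ \OPT+C\Err,
\]
where
\[
\Err=\Delta(n)+\sqrt{\frac\iota n}+\frac{G(\lceil\tau m\rceil)}{m}+\sqrt{\frac{\tau\iota}{m}}+\frac{\Lambda(m)+\iota}{m}.
\]
If $\mathcal L$ has pseudo-dimension at most $d$, with $1\le d\le m$, then $\Err\le C\Err_d(\tau)$, where
\begin{equation}\label{eq:rate}
\Err_d(\tau)=\sqrt{\frac{d+\iota}{n}}+\sqrt{\frac{\tau(d+\iota)}{m}}+\frac{d\log(em/d)+\iota}{m}.
\end{equation}
\end{theorem}

Lemma \ref{lem:comp} gives $\Err\le C(\Delta(m)+\sqrt{\iota/m})$ for every class and every $g$. So a poor pseudo-labeler costs at most a constant factor over the supervised non-robust rate. Also, the certificate of \cite{najafi} is at least $\OPT$ whenever it is valid, so $\hat U$ exceeds it by at most $C\Err$, however its parameters are tuned.

In classification, the pseudo-labeler can be learned from the same data.

\begin{corollary}[Classification]\label{cor:class}
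Let $\ell((x,y);\theta)=\mathbf 1\{h_\theta(x)\ne y\}$, and let $\mathcal L$ have VC dimension at most $d$, with $1\le d\le m$. Put $\tau^*=\inf_\theta\E\ell(Z;\theta)$. There is a learner, given no pseudo-labeler, whose output satisfies
$R(\hat\mu)\le\hat U\le\OPT+C\Err_d(\tau^*)$
with probability at least $1-\delta$. For binary labels and a pointwise adversary, the same bound on the adversarial risk is attained by a deterministic classifier.
\end{corollary}

At constant confidence, excess adversarial risk $\alpha$ therefore takes $O(d/\alpha^2)$ samples, of which only
$O\big(\tau^*d/\alpha^2+(d/\alpha)\log(e/\alpha)\big)$ need labels.

\subsubsection{Minimum Supervision Ratio}

Each of the three terms in \eqref{eq:rate} is necessary.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge1$ there are a binary class of VC dimension $d$ and a cost $c$ with the following property. Let $\epsilon>0$, $d\le m\le n$ and $\tau\in[0,1]$. For every learner, with arbitrary randomized classifiers allowed as outputs, there is $P_0$ with $\tau^*\le\tau$ under which, with probability at least $1/7$, the adversarial risk of the output is at least
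\[
\OPT+\frac1{60}\Big(\sqrt{\frac dn}+\sqrt{\frac{\tau d}{m}}+\frac dm\Big).
\]
\end{theorem}

At constant confidence, the two bounds match up to a constant factor whenever $\tau\ge(d/m)\log^2(em/d)$ or $m\ge\sqrt{dn}\log(en/d)$. They match up to one logarithm in all cases. Taking $n=m$ shows that a supervised learner suffers $\sqrt{d/m}$ even when $\tau^*=0$, so the improvement is due to the unlabeled data.

We can now ask for the least fraction of labels that gives the rate $\sqrt{d/n}$ of a fully labeled sample, uniformly over distributions with $\tau^*\le\tau$. Substitute $m=\eta n$ in Corollary \ref{cor:class} and Theorem \ref{thm:lower}. Up to constant factors,
\[
\eta\gtrsim\tau+\sqrt{d/n}\,\log(en/d)\quad\text{is sufficient, and}\quad
\eta\gtrsim\tau+\sqrt{d/n}\quad\text{is necessary.}
\]
For fixed $\tau>0$ and large $n$, the required ratio is thus $\Theta(\tau)$. This operational threshold is a different quantity from the MSR function of \cite{najafi}. It can be estimated from the clean validation error, and it governs only how tight the certificate is. The certificate remains valid below it.

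\section{Conclusions}\label{sec:conc}

Adversarial risk can be certified and minimized from partially labeled data without any compatibility condition. For classes of finite pseudo-dimension, the number of labels is governed by the clean error, whatever the adversary. The result is statistical: Algorithm 1 averages over all subsamples and solves games over mixtures, and we make no claim of computational efficiency. We do not know whether the logarithm in the last term of \eqref{eq:rate} can be removed. For classes of infinite pseudo-dimension, Theorem \ref{thm:main} holds, but we do not claim that the term $\Lambda(m)/m$ is optimal.

\appendix

\section{Minimum Supervision Ratio: The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use Assouad's method. Families 2 and 3 below are the classical non-robust constructions \cite[Chapter 14]{dgl}.

Let $\X=\{x_0\}\cup\{p_j,q_j,o_j:1\le j\le d\}$. The class consists of all $h$ with $h(p_j)=1$ and $h(q_j)=h(x_0)=0$. The values $h(o_j)$ are free, so its VC dimension is $d$. The adversary is pointwise: it may move $p_j$ or $q_j$ to $o_j$, and can make no other move. Let $\pi_j$ be the probability that the learner's classifier predicts $1$ at $o_j$.

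We construct families of distributions indexed by $b\in\{0,1\}^d$ with two properties:
\begin{itemize}
\item the excess adversarial risk is at least $(\kappa/d)\sum_j|\pi_j-b_j|$, for a number $\kappa$ depending on the family;
\item if $b$ and $b'$ differ in one coordinate, the laws of the data are within total variation $1/2$.
\end{itemize}
If $b$ and $b'$ differ in coordinate $j$ only, the second property gives $\E_b|\pi_j-b_j|+\E_{b'}|\pi_j-b_j'|\ge1/2$. Averaging over $b$, some $b$ has $\E_b\sum_j|\pi_j-b_j|\ge d/4$. The sum is at most $d$, so it is at least $d/8$ with probability at least $1/7$. On that event the excess risk is at least $\kappa/8$.

Write $s_j=2b_j-1$. We use $\alpha\log\frac{1+\alpha}{1-\alpha}\le3\alpha^2$ for $0\le\alpha\le1/2$. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ gives the second property.

\emph{Family 1.} Let $\alpha=\sqrt{d/(6n)}$. Give mass $(1+\alpha s_j)/(2d)$ to $(p_j,1)$ and mass $(1-\alpha s_j)/(2d)$ to $(q_j,0)$. Then $\tau^*=0$ and $\OPT=(1-\alpha)/2$. Moving all points to the $o_j$ shows that the first property holds with $\kappa=\alpha$. Even if all $n$ labels are revealed, the divergence between neighbors is at most $3n\alpha^2/d=1/2$.

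\emph{Family 2, for $\tau m\ge d$.} Let $\alpha=\sqrt{d/(6\tau m)}$. Give mass $\tau(1+\alpha s_j)/(2d)$ to $(o_j,1)$, mass $\tau(1-\alpha s_j)/(2d)$ to $(o_j,0)$, and the rest to $(x_0,0)$. Then $\tau^*\le\tau$ and $\kappa=\tau\alpha=\sqrt{\tau d/(6m)}$. The feature marginal does not depend on $b$, so the divergence between neighbors is at most $3m\tau\alpha^2/d=1/2$.

\emph{Family 3.} Give mass $1/(2m)$ to each $(o_j,b_j)$ and the rest to $(x_0,0)$. Then $\tau^*=0$ and $\kappa=d/(2m)$. The data under two neighbors can be coupled to agree unless the relevant $o_j$ occurs among the labeled samples, which has probability at most $1/2$.

If $\tau m<d$, then $\sqrt{\tau d/(6m)}\le d/(2m)$ and Family 2 is not needed. Choosing the family with the largest $\kappa$ proves the claim, since $8\cdot3\sqrt6<60$.
\end{proof}

\section{Auxiliary Theorems and Proofs}

We use the following standard inequality. Let $H_t$ be a finite adapted sequence of bounded variables, and let $\lambda>0$ satisfy $\lambda H_t\le1$. With probability at least $1-e^{-\xi}$,
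\begin{equation}\label{eq:mart}
\sum_tH_t\le\sum_t\E[H_t+\lambda H_t^2\mid\text{past}]+\xi/\lambda.
\end{equation}
Indeed, $e^y\le1+y+y^2$ for $y\le1$. Hence the exponentials of the partial sums of $\lambda H_t-\E[\lambda H_t+\lambda^2H_t^2\mid\text{past}]$ form a supermartingale, and Markov's inequality applies.

\begin{theorem}[Leave-one-out inequality]\label{thm:loo}
Fix $a$, $r$ and $S=\{z_1,\dots,z_t\}$. Let $S^{-i}$ be $S$ without $z_i$, and put $d_i=r(\mu_S)-r(\mu_{S^{-i}})$. Then $\sum_id_i^2\le9/4$ and
\[
t\,r(\mu_S)+\sum_id_i+\frac{21}{20}\sum_i\Gamma_a(\mu_{S^{-i}};z_i)\le\inf F_S+2+5\Lambda(t).
\]
\end{theorem}

\begin{proof}
Let $T$ be the subsample $\{z_i:\sigma_i=-1\}$ and, given the signs, draw $W\sim\nu_T$. Then $W$ has law $\mu_S$, and given $\sigma_i=1$ it has law $\mu_{S^{-i}}$. Hence $r(\mu_{S^{-i}})=\E(1+\sigma_i)r(W)$, that is, $d_i=-\E\sigma_ir(W)$. The signs are orthonormal and centered, so Bessel's inequality gives $\sum_id_i^2\le\operatorname{Var}r(W)\le9/4$.

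Choose $u_i\in\A(z_i)$ attaining $L(\mu_{S^{-i}};z_i)$, and let $v_i=u_i-a_{z_i}\in\K-\K$. These functions depend on $S$ but not on the signs. Define
\[
O^\pm=\E\sum_i(1+\sigma_i)v_i(W)_\pm,\qquad I^\pm=\E\sum_i(1-\sigma_i)v_i(W)_\pm .
\]
By the choice of $u_i$,
\begin{equation}\label{eq:out}
O^+-O^-=\sum_iv_i(\mu_{S^{-i}})=\sum_i\Gamma_a(\mu_{S^{-i}};z_i).
\end{equation}
We have $\sigma_i-\frac1{41}=\frac{20}{41}(1+\sigma_i)-\frac{21}{41}(1-\sigma_i)$. The definition of $\Lambda$, applied to $(\sigma_i,v_i)$ and to $(-\sigma_i,-v_i)$, therefore gives
\[
20O^+-21I^+\le41\Lambda(t),\qquad 20I^--21O^-\le41\Lambda(t).
\]
It follows that
\begin{equation}\label{eq:inout}
\frac{21}{20}(O^+-O^-)\le\Big(\frac{21}{20}\Big)^2I^+-I^-+\Big(\frac{41}{20}\Big)^2\Lambda(t)\le\frac98I^+-I^-+5\Lambda(t).
\end{equation}

Next, $\Gamma_a(\nu;z_i)\ge v_i(\nu)$ for every mixture $\nu$, and $\Gamma_a(w;z_i)\ge v_i(w)_+$ for every $w$. Also, $1-\sigma_i$ equals $2$ if $z_i$ is retained in $T$ and $0$ otherwise. Thus
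\begin{equation}\label{eq:in}
2\E F_T(\nu_T)\ge\sum_i\E(1-\sigma_i)r(W)+(I^+-I^-)+\frac18I^+
=t\,r(\mu_S)+\sum_id_i+\frac98I^+-I^-.
\end{equation}
For every fixed $\nu$ we have $2\E F_T(\nu_T)\le2\E F_T(\nu)+2=F_S(\nu)+2$. Take the infimum over $\nu$ and combine with \eqref{eq:out}--\eqref{eq:in}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
All sums run over $t=k+1,\dots,2k$, so $\sum_t1/t\le1$. Define
\begin{align*}
A_t&=\Gamma_a(\mu_{S_{t-1}};Z_t), & B_t&=\Gamma_a(w;Z_t),\\
V_t&=L(w;Z_t)-b_{S_t,Z_t}(w), & D_t&=r(\mu_{S_t})-r(\mu_{S_{t-1}}).
\end{align*}
The first three lie in $[0,3]$, and each of the four is a function of $(S_{t-1},Z_t)$.

Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. Let $\mathcal G_t$ be generated by the multiset $S_t$ together with $Z_{t+1},\dots,Z_{2k}$, so that $\mathcal G_t\subseteq\mathcal G_{t-1}$. Each variable with index $t$ is measurable for both $\mathcal F_t$ and $\mathcal G_{t-1}$. For $H\in\{A,B,V,D\}$ put
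\[
H^{\rm f}=\sum_t\E[H_t\mid\mathcal F_{t-1}],\qquad H^{\rm b}=\sum_t\E[H_t\mid\mathcal G_t].
\]

\emph{Forward means.} By \eqref{eq:update} and the convexity of $\Gamma_a$,
\begin{equation}\label{eq:fw}
A^{\rm f}\ge k\Gamma_a(\mu'),\qquad B^{\rm f}=k\Gamma_a(w),\qquad V^{\rm f}=k\Gamma_{a'}(w).
\end{equation}

\emph{Backward means.} Given $\mathcal G_t$, the point $Z_t$ is uniform on the multiset $S_t$. Apply Theorem \ref{thm:loo} and Lemma \ref{lem:eq} to $S_t$, divide by $t$, and sum over $t$. This yields
\begin{equation}\label{eq:bw}
\sum_tr(\mu_{S_t})+D^{\rm b}+\frac{21}{20}A^{\rm b}+V^{\rm b}\le k\,r(w)+\frac98B^{\rm b}+2+5\Lambda(2k).
\end{equation}

\emph{Comparing the two.} For $H\in\{A,B,V\}$ we have $H_t^2\le3H_t$. Apply \eqref{eq:mart} with $\lambda=1/150$ to $-H_t$ in one time direction and to $H_t$ in the other. For $H=A$ and $H=V$ this gives
\[
\tfrac{49}{50}H^{\rm f}-150\xi\le\sum_tH_t\le\tfrac{51}{50}H^{\rm b}+150\xi.
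\]
For $H=B$ we use the same inequalities with the directions exchanged. Outside an event of probability $6e^{-\xi}$, we obtain
\begin{equation}\label{eq:cmp}
\frac{21}{20}A^{\rm b}\ge A^{\rm f}-C\xi,\qquad V^{\rm b}\ge\frac45V^{\rm f}-C\xi,\qquad\frac98B^{\rm b}\le\frac65B^{\rm f}+C\xi,
\end{equation}
because $\frac{21}{20}\cdot\frac{49}{51}\ge1$, $\frac{49}{51}\ge\frac45$ and $\frac98\cdot\frac{51}{49}\le\frac65$.

Theorem \ref{thm:loo} gives $|D_t|\le3/2$ and $\E[D_t^2\mid\mathcal G_t]\le9/(4t)$. Apply \eqref{eq:mart} backward with $\lambda=1/2$. Outside an event of probability $e^{-\xi}$, we get $D^{\rm b}\ge\sum_tD_t-9/8-2\xi$. The sum $\sum_tD_t$ telescopes and is at least $-3$. Since $\sum_tr(\mu_{S_t})=k\,r(\mu')+\sum_tD_t$,
\begin{equation}\label{eq:reg}
\sum_tr(\mu_{S_t})+D^{\rm b}\ge k\,r(\mu')-8-2\xi.
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:cmp}, \eqref{eq:reg} and \eqref{eq:fw} into \eqref{eq:bw}, and divide by $k$:
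\[
r(\mu')+\Gamma_a(\mu')+\frac45\Gamma_{a'}(w)\le r(w)+\Gamma_a(w)+\frac15\Gamma_a(w)+C\,\frac{\Lambda(2k)+\xi}{k}.
\]
Finally, $|r(\nu)+\Gamma_a(\nu)-L(\nu)|=|r(\nu)-\E a_Z(\nu)|\le\omega$ for every mixture $\nu$. Use this for $\nu=\mu'$ and $\nu=w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:dual}, fix $w\in\W$ with $L(w)\le\OPT+1/m$.

\emph{The mixture.} Put $\xi_j=\iota+2j$. Condition on the data used before iteration $j$, so that $a^{j+1}$ is fixed. By Lemma \ref{lem:comp}(i), the class $\{z\mapsto a_z^{j+1}(w'):w'\in\W\}$ satisfies the hypothesis of Lemma \ref{lem:est} in Appendix \ref{app:lem} with $G_0=G$. That lemma bounds the error $\omega$ of the estimate $r$, and clipping can only reduce this error. Now condition also on $r$, and apply Theorem \ref{thm:step} with $\xi=\xi_j$.

We have $k_j\ge m/2^{j+4}$, $N_j\ge n/2^{j+4}$ and $\xi_j\le2j\iota$, and both $G$ and $\Lambda$ are nondecreasing. So with probability at least $1-11e^{-\xi_j}$,
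\[
L(\mu_j)-L(w)+\frac45\Gamma_{a^j}(w)\le\frac15\Gamma_{a^{j+1}}(w)+Cj2^j\Err.
\]
Since $\sum_{j\ge1}11e^{-\xi_j}\le\delta/2$, these inequalities hold for all $j$ with probability at least $1-\delta/2$. Multiply them by $4^{-j}$ and add. The slack terms telescope, because $\frac15\,4^{-j}=\frac45\,4^{-(j+1)}$. Using $0\le\Gamma\le3$ and $4^{-J}\le256/m^2$, we find
\[
\sum_{j=1}^J4^{-j}\big(L(\mu_j)-L(w)\big)\le4^{-J}+C\Err\sum_{j\ge1}j2^{-j}\le C\Err.
\]
The weights sum to at least $1/4$ and $L$ is convex. Hence
\begin{equation}\label{eq:oracle}
L(\hat\mu)\le\OPT+C\Err.
\end{equation}

\emph{The certificate.} Condition on $\hat\mu$, and let $\bar\beta$ be the mean of $\beta$ under $\hat\mu$. The function $L(\hat\mu;\cdot)$ takes values in $[\bar\beta,\bar\beta+1]$. Apply Hoeffding's inequality to the first average in \eqref{eq:dr}. Apply Bernstein's inequality to the second, whose summands lie in $[-1,1]$ and have second moment at most $\tau$. Apply \eqref{eq:mart} with $\lambda=1/2$ to the error indicators of $g$ and to their negatives. With probability at least $1-6e^{-\iota}=1-\delta/2$,
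\[
\big|\hat\E L(\hat\mu;\cdot)-L(\hat\mu)\big|\le\sqrt{\frac{\iota}{2N_0}}+\sqrt{\frac{2\tau\iota}{k_0}}+\frac{\iota}{k_0},
\qquad|\hat\tau-\tau|\le\frac\tau2+\frac{2\iota}{k_0}.
\]
The second inequality gives $\tau\le2\hat\tau+4\iota/k_0$, and so $\sqrt{2\tau\iota/k_0}\le2\sqrt{\hat\tau\iota/k_0}+3\iota/k_0$. Therefore $L(\hat\mu)\le\hat U$. It also gives $\hat\tau\le3\tau/2+2\iota/k_0$, and therefore $\hat U\le L(\hat\mu)+C\Err$.

Together with \eqref{eq:oracle} and $R(\hat\mu)\le L(\hat\mu)$, this proves the first assertion. The second follows from Lemma \ref{lem:comp}(iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
If $m<Cd$, the claim is trivial with $\hat U=1$. Otherwise split the labeled samples and the unlabeled samples into three nearly equal parts each.

Let $g$ minimize the empirical clean error on the first labeled part. The relative-deviation inequalities of Vapnik and Chervonenkis \cite[Section 5.1]{bbl} give, with probability at least $1-\delta/3$,
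\[
\tau\le2\tau^*+C\big(d\log(em/d)+\iota\big)/m.
\]
On this event $\Err_d(\tau)\le C\Err_d(\tau^*)$. Applying Theorem \ref{thm:main} to the second part, with confidence parameter $\delta/3$, proves the first claim.

Now take binary labels and a pointwise adversary. Let $p(x)=\hat\mu\{h_\theta(x)=1\}$, and let $h^s=\mathbf 1\{p>s\}$ for $s\in[0,1]$. The integral over $s$ of the robust loss of $h^s$ equals $\sup_{\mathcal U(x)}p$ at $(x,0)$ and $1-\inf_{\mathcal U(x)}p$ at $(x,1)$. Thus $\int_0^1R(h^s)\,ds=R(\hat\mu)$, and $\inf_sR(h^s)\le R(\hat\mu)$.

For each label the robust loss is monotone in $s$, so these losses form a class of VC dimension at most two. Choose $s$ by minimizing the estimate \eqref{eq:dr} of the robust loss on the third part. By Lemma \ref{lem:est} with $G_0(q)=C\sqrt q$ and $\xi=\iota$, this adds at most $C\Err_d(\tau)$ to the risk, with probability at least $1-\delta/3$.
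\end{proof}

\section{Auxiliary Lemmas and Proofs}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $W_c(P,P_0)\le\epsilon$ and $\zeta>0$. Choose a coupling $(Z',Z)$ for which $\rho=c(Z',Z)/\epsilon$ has mean at most $1+\zeta$. If $\bar\beta$ is the mean of $\beta$ under $\mu$, then
\[
L(\mu;Z)\ge f_{Z',\rho}(\mu)\ge\ell(Z';\mu)-\bar\beta(\rho-1).
\]
Taking expectations and letting $\zeta\to0$ gives $L(\mu)\ge\E_P\ell(Z;\mu)$. This proves the first claim.

For the second claim we use the concavity argument of \cite{zyg}. For $s\ge0$, let $\psi(s)$ be the supremum of $\E\ell(Z';\theta)$ over pairs with $Z\sim P_0$ and $\E c(Z',Z)\le s$. Then $\psi$ is concave and nondecreasing, takes values in $[0,1]$, and satisfies $\psi(\epsilon)\le R(\theta)$. Let $\gamma\ge0$ be a supergradient of $\psi$ at $\epsilon$, and put $\beta=\gamma\epsilon$. From $0\le\psi(0)\le\psi(\epsilon)-\beta$ we get $\beta\le1$. Every pair of finite mean cost satisfies
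\[
\E\big[\ell(Z';\theta)-\gamma c(Z',Z)\big]+\beta\le\psi(\epsilon).
\]
Let $Z'$ nearly maximize the bracket subject to $c(Z',Z)\le M$, and let $M\to\infty$. Monotone convergence gives $\E\phi(Z)+\beta\le R(\theta)$, where
\[
\phi(z)=\sup_{z':\,c(z',z)<\infty}\big[\ell(z';\theta)-\gamma c(z',z)\big]\ge0.
\]
Since $\ell(z';\theta)-1\le0$, we have $\ell(z';\theta)-\min\{1,\gamma c(z',z)\}\le\phi(z)$ for every $z'$ of finite cost. Passing to the closed convex hull gives $L((\theta,\beta);z)\le\phi(z)+\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
Write $S=\{z_1,\dots,z_t\}$. For $u=(u_i)$ in the compact convex set $\prod_i\A(z_i)$, let
\[
\Psi(\nu,u)=\sum_i\int\Big[r(w)+u_i(w)-a_{z_i}(w)+\frac18\Gamma_a(w;z_i)\Big]d\nu(w).
\]
Then $F_S(\nu)=\max_u\Psi(\nu,u)$. The function $\Psi$ is affine in each argument, and it is continuous in $u$ because $\nu$ has finite support. Under these conditions Fan's minimax theorem \cite{fan}, which needs compactness on one side only, gives $\inf_\nu\max_u\Psi=\max_u\inf_\nu\Psi$.

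Take a maximizer $u$, and let $b_{S,z}$ be the average of the $u_i$ with $z_i=z$. This leaves $\sum_iu_i$ unchanged. Now use $\inf F_S\le\Psi(w,u)$ together with the identity
\[
b_{S,z}(w)-a_z(w)=\Gamma_a(w;z)-\big(L(w;z)-b_{S,z}(w)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
(i) The function $q\Delta(q)$ is nondecreasing by Jensen's inequality, and subadditive because the supremum of a sum is at most the sum of the suprema. So $G$ has both properties.

The map $(u_i)\mapsto\E\sup_w\sum_i\sigma_iu_i(w)$ is convex and lower semicontinuous. It therefore suffices to treat $u_i=f_{z_i,\rho_i}$. The terms $\ell(z_i;\theta)$ contribute at most $q\Delta(q)$, and the term $\beta$ contributes at most $\sqrt q$. If the $\rho_i$ are in decreasing order, then $\min\{1,\beta\rho_i\}$ is a nonincreasing sequence in $[0,1]$. By summation by parts and Doob's inequality, these terms contribute at most $\E\max_j|\sigma_1+\dots+\sigma_j|\le2\sqrt q$.

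(ii) Monotonicity and nonnegativity hold because $0\in\K-\K$. For the upper bound, drop the offset, remove the positive part by the contraction principle, and apply (i) twice.

(iii) We use two standard facts. First, let a $[0,1]$-valued class have pseudo-dimension at most $d$. Then for every probability measure $Q$, its $L_2(Q)$ metric entropy at scale $s\le1$ is at most $Cd\log(e/s)$ \cite{haussler}. Second, let $V\subset\mathbb R^m$ contain $0$ and have radius at most $\varrho$ and covering numbers $\mathcal N(s)$ in the norm $(m^{-1}\sum_iv_i^2)^{1/2}$. Then Dudley's inequality \cite[Corollary 2.2.5]{vw} gives
\[
\Big\|\sup_{v\in V}\sum_i\sigma_iv_i\Big\|_{L_4}\le C\sqrt m\int_0^{\varrho}\sqrt{1+\log\mathcal N(s)}\,ds.
\]
Together these give $G(q)\le C\sqrt{dq}$.

To bound $\Lambda(m)$, by lower semicontinuity we may assume that $v_i=\int f_{z,\rho}\,d(Q_i-Q_i')$, where $Q_i$ and $Q_i'$ are finitely supported probability measures on pairs $(z,\rho)$. Let $Q$ be the average of these $2m$ measures, and let $p_i(w)=v_i(w)_+/3\in[0,1]$. By Jensen's inequality,
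\[
\frac1m\sum_i\big(p_i(w)-p_i(w')\big)^2\le\int\big(f_{z,\rho}(w)-f_{z,\rho}(w')\big)^2dQ.
\]
As a function of $(z,\rho)$, each $f_{z,\rho}(w)$ is a member of $\mathcal L$, plus a constant in $[0,1]$, minus a member of $\{\min\{1,\beta\rho\}:\beta\in[0,1]\}$. The last family is pointwise ordered, so its pseudo-dimension is one. Hence the vectors $p(w)$ have metric entropy at most $Cd\log(e/s)$ at each scale $s\le1$.

Put $D=d\log(em/d)$, so that $d\le D\le m$. For $j\ge0$, let $M_j$ be the supremum of $\sum_i\sigma_ip_i$ over the zero vector and all $p=p(w)$ with $\sum_ip_i\le2^jD$. These vectors have norm at most $\sqrt{y_j}$, where $y_j=\min\{1,2^jD/m\}\ge d/m$. Therefore
\[
\|M_j\|_{L_4}\le C\sqrt{my_jd\log(e/y_j)}\le C2^{j/2}D.
\]
Split the parameters according to the dyadic range of $\sum_ip_i(w)$, and use $(M-y)_+\le M^4/y^3$ for $M\ge0$ and $y>0$. This gives
\begin{align*}
\E\sup_w\sum_i\Big(\sigma_i-\frac1{41}\Big)p_i(w)
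&\le\E M_0+\sum_{j\ge1}\E\Big(M_j-\frac{2^{j-1}D}{41}\Big)_+\\
&\le CD+C\sum_{j\ge1}\frac{2^{2j}D^4}{2^{3j}D^3}\le CD.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Uniform estimation]\label{lem:est}
Let $\mathcal H$ be a class of functions $\Z\to[-1,2]$. Let $G_0\ge0$ be nondecreasing and subadditive, with $\E\sup_{f\in\mathcal H}\sum_{i\le q}\sigma_if(z_i)\le G_0(q)$ for all $q$ and all $z_1,\dots,z_q$. With probability at least $1-4e^{-\xi}$, the estimator \eqref{eq:dr} satisfies
\[
\sup_{f\in\mathcal H}\big|\hat\E f-\E f(Z)\big|\le C\Big(\frac{G_0(N)}{N}+\sqrt{\frac\xi N}+\frac{G_0(\lceil\tau k\rceil)}{k}+\sqrt{\frac{\tau\xi}{k}}+\frac\xi k\Big).
\]
\end{lemma}

\begin{proof}
We bound the upper and lower deviations of each of the two averages in \eqref{eq:dr}, each with failure probability $e^{-\xi}$. For the first average, symmetrization and McDiarmid's inequality give $2G_0(N)/N+C\sqrt{\xi/N}$.

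The summands of the second average lie in $[-3,3]$ and vanish unless $Y_i\ne g(X_i)$, so their variance is at most $9\tau$. If $\tau=0$ there is nothing more to prove. Otherwise let $q=\lceil\tau k\rceil$, and let $M$ be the number of indices with $Y_i\ne g(X_i)$. Then $G_0(M)\le(1+M/q)G_0(q)$, so $\E G_0(M)\le2G_0(q)$.

Let $\Xi$ be the supremum over $f$ of the centered sum of these $k$ summands, taken with either sign. Given the data, their Rademacher average is at most $2G_0(M)$. Symmetrization therefore gives $\E\Xi\le8G_0(q)$. For centered summands bounded by $b$ and with variance at most $v$, Bousquet's inequality \cite{bousquet} implies
\[
\Xi\le2\E\Xi+\sqrt{2kv\xi}+\tfrac43b\xi
\]
with probability at least $1-e^{-\xi}$. Take $b=6$ and $v=9\tau$, and divide by $k$.
\end{proof}

\end{document}
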